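# STAGNATION OF THE ADDITIVE SCHWARZ METHOD FOR HIGHER ORDER ELEMENTS CONSTRAINED BETWEEN THE NODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the convergence theory of the additive Schwarz method for obstacle problems does not extend to simplicial elements of degree $p\ge2$ that are required to be nonnegative everywhere. On planar meshes, and on uniform meshes of the unit cube in dimension $d\ge2$, there is an open set of loads with nonzero discrete solution for which the method, started from zero, never moves. This holds for any finite family of subspaces, provided that the finite element functions of some connected union of elements away from the Dirichlet boundary do not all lie in one subspace. For overlapping subdomains, the limiting energy is at most that of the discrete solution of degree $p-1$, and equality occurs. If nonnegativity is imposed only on the lattice of order $m$ in each element, the overlapping method converges geometrically for $m=p$. For every $m>p$, on uniform meshes of size $h\le1/18$ with subdomains of diameter at most $1/3$, there are loads for which it fails from all initial guesses in any prescribed ball. No coarse space of dimension less than $(18h)^{-d}$ prevents this.

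## 1. INTRODUCTION

Schwarz methods solve a large problem by repeated corrections in small subspaces. For a discrete symmetric elliptic equation, the suitably damped method converges as soon as the subspaces span the finite element space. For an obstacle problem, the error must also split into pieces each of which respects the constraint.

Badea and Wang [4] formalized this requirement as an *admissible decomposition*. They proved geometric convergence of the additive method for the constraint $v\ge0$ in $H^1$, with an initial guess between the obstacle and the solution. They obtained the same result for finite element functions that are nonnegative at the nodes, under a sign condition on the stiffness matrix, and they pointed out that such functions need not satisfy the continuous constraint. Schwarz methods for variational inequalities go back to Lions [10], and the theory has been developed further by Badea, Tai and Wang [3], Tai [16], Badea [2], and Park [12], [13]. The later results need neither the sign condition nor the restriction on the initial guess. Their applications to discrete obstacle problems still use constraints that are bounds on individual degrees of freedom.

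For linear elements, nonnegativity at the nodes is the same as nonnegativity everywhere. For higher order elements there is a choice. Kirby and Shapero [7] studied approximation by the full set of bounds-satisfying piecewise polynomials, and computed with bounds on Bernstein coefficients; see also Kirby and Stephens [8]. Allen and Kirby [1] enlarged the Bernstein set by degree elevation. One may also test the constraint at additional points. All these constraints act element by element, so one might expect a generous overlap to handle them.

Our objective is to show that it does not. For $d\ge2$ and $p\ge2$, we prove the following.

* With the exact constraint, and under a colouring condition that holds for all planar meshes and for uniform meshes, the method can stagnate at $u_0=0$. The subspaces are arbitrary, as long as none contains all the functions of a connected set of elements away from the Dirichlet boundary (Theorem 3.1).
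* On uniform meshes, replacing the Lagrange nodes by any finer principal lattice destroys the convergence of the domain decomposition method, from whole balls of initial guesses. So does one step of degree elevation. A coarse space cannot restore convergence unless its dimension is of order $h^{-d}$. For quadratic elements, every symmetric conforming enlargement of the Bernstein cone leads to stagnation (Theorem 4.1).
* With the exact constraint and overlapping subdomains, at most one polynomial degree is lost, and this loss occurs (Theorem 5.2).

The unfavourable loads depend on the mesh and on the subspaces. A closing example in one dimension shows that a constant force with a boundary flux can suffice.

Several earlier negative results are related to ours. It is classical that coordinate relaxation can stall when the constraints couple the unknowns, and Lee and Nam [9] gave a counterexample for domain decomposition in total variation minimization. Nochetto and Wahlbin [11] limited the accuracy of linear positivity preserving operators, which does not exclude nonlinear decompositions. Park [14] related uniform contraction of successive corrections to stable decompositions, and found the sharp deterioration with $h$ of several convergent multigrid methods for obstacle problems. We know of no earlier nonconvergence result for overlapping subdomains, or for arbitrary subspaces, in a finite element obstacle problem.

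Section 2 relates stagnation to the extreme rays of the constraint cone. Section 3 treats the exact constraint, and Section 4 other elementwise constraints. Section 5 contains the complementary convergence estimates and the example.

## 2. AN ABSTRACT OBSTRUCTION

**2.1. The iterative scheme.** Let $V$ be a finite dimensional real space with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $K\subset V$ be a closed convex cone containing no line. Given a load $f\in V'$, let $u$ minimize
$$F(v)=\tfrac12\|v\|^2-f(v)$$
over $K$. Equivalently, $u\in K$ satisfies
$$a(u,u)=f(u),\qquad a(u,v)\ge f(v)\quad\forall v\in K.\tag{2.1}$$
Let $V_1,\dots,V_J$ be subspaces of $V$. The method of [4] is the following.

**Algorithm 2.1.** *Choose $u_0\in K$. For $n=0,1,\dots$:*

1. *For each $i$, let $v_i$ minimize $F(u_n+v)$ over all $v\in V_i$ with $u_n+v\in K$.*
2. *Set $u_{n+1}=u_n+\rho\sum_i v_i$.*

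Here $\rho\in(0,1]$ is any parameter that keeps the iterates in $K$, for instance $\rho\le1/J$. Multiplying $f$ and $u_0$ by a positive number multiplies $u$ and every $u_n$ by that number.

**Definition 2.1.** The method *stagnates* if there is a nonempty open set of loads for which $u\ne0$, while $u_0=0$ gives $u_n=0$ for all $n$. It *stagnates strongly* if, for all $R,\varepsilon>0$, there is a nonempty open set of loads for which $u\neq 0$ and
$$\|u_n\|\le\varepsilon\|u\|\qquad\text{for all } n \text{ and all } u_0\in K \text{ with } \|u_0\|\le R .$$

The guess $u_0=0$ always meets the requirement $u_0,\,u-u_0\in K$ of [4].

**2.2. Extreme vectors.** A nonzero $w\in K$ is *extreme* if $w=w'+w''$ with $w',w''\in K$ forces $w'$ and $w''$ to be multiples of $w$. Since $K$ contains no line, there is a functional $\varphi$ that is positive on $K\setminus\{0\}$, and $B=\{v\in K:\varphi(v)=1\}$ is compact. By Minkowski's theorem applied to $B$, every vector of $K$ is a finite sum of extreme vectors. We shall work with the following condition.

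**E:** *The cone $K$ has an extreme vector $w$ that belongs to none of the $V_i$.*

**Lemma 2.1.** *Under* **E**, *the set $\mathcal F$ of loads satisfying*
$$f(w)>0,\qquad f(v)<0\quad\text{for all nonzero } v\in\textstyle\bigcup_i(K\cap V_i)\tag{2.2}$$
*is nonempty and open.*

*Proof.* Scale $w$ so that it is an extreme point of $B$. The convex hull $B'$ of $\bigcup_i(B\cap V_i)$ is compact and does not contain $w$. Hence there are $g\in V'$ and $c\in\mathbf R$ with $g(w)>c$ and $g<c$ on $B'$. Then $g-c\varphi\in\mathcal F$. Openness follows from the compactness of $B'$. □

**2.3. Stagnation.**

**Theorem 2.1.** *Assume* **E** *and let $f\in\mathcal F$. Then $u\neq0$, and there is a constant $\gamma$, the same for all positive multiples of $f$, such that*
$$\|u_n\|\le\gamma^n\|u_0\|\qquad\forall u_0\in K.\tag{2.3}$$
*In particular, the method stagnates.*

*Proof.* By (2.1), $a(u,w)\ge f(w)>0$, so $u\ne0$. There is a constant $C\ge2$ such that $\|y\|\le C\|v\|$ whenever $y\in V_i$, $v+y\in K$ and $f(y)\ge0$. Otherwise there would be such pairs with $\|y\|=1$ and $v\to0$, and a limit of the vectors $y$ would violate (2.2).

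Thus $\|v_i\|\le C\|u_n\|$ if $f(v_i)\ge0$. If $f(v_i)<0$, then $F(u_n+v_i)\le F(u_n)$ gives $\|u_n+v_i\|\le\|u_n\|$, and so $\|v_i\|\le2\|u_n\|$. This proves (2.3) with $\gamma=1+JC$. □

*Remark 2.1.* Applying (2.3) to large multiples of $f$ shows that, from any fixed $u_0$, the number of steps needed to halve the error has no bound independent of the load.

For polyhedral cones, a nonzero initial guess does not even restore convergence. The proof uses a sign-compatible decomposition of the kind studied by Rockafellar [15].

**Theorem 2.2.** *If* **E** *holds and $K$ is polyhedral, then the method stagnates strongly.*

*Proof.* 1. Write $K=\{v:\varphi_k(v)\ge0,\ k=1,\dots,k_0\}$ and take $\|w\|=1$. For each $i$ and each choice of signs $\sigma_k=\pm1$, the cone
$$\{y\in V_i:\ \sigma_k\varphi_k(y)\ge0\ \ \forall k\}\tag{2.4}$$
is generated by finitely many unit vectors. Let $E$ be the finite set of all these generators. By **E**, no member of $E$ is a multiple of $w$.

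Since $w$ is extreme, the $\varphi_k$ that vanish at $w$ have common kernel $\mathbf Rw$. A generic positive combination $\mu$ of them therefore vanishes at no member of $E$. After scaling,
$$\mu\ge0\ \text{ on } K,\qquad \mu(w)=0,\qquad|\mu(e)|\ge1\quad\forall e\in E.\tag{2.5}$$

2. Consider the open set of loads $f=g-\mu$ with $\|g\|<1/4$ and $g(w)>1/8$. By (2.1), $\|u\|>1/8$. For $v\in K$,
$$\tfrac12\|v\|^2-\tfrac14\|v\|\le F(v)\le\tfrac12\|v\|^2+(\|\mu\|+\tfrac14)\|v\|.$$
Hence we can choose $r\in(0,\varepsilon/8]$, independent of $g$, such that $v,v'\in K$, $\|v\|\le r$ and $F(v')\le F(v)$ imply $\|v'\|<3/4$.

3. Suppose that $\|u_n\|\le r$, so that $\|u_n+v_i\|<3/4$. The correction $v_i$ lies in one of the cones (2.4). Write $v_i=\sum_jc_je_j$, where $c_j>0$ and the $e_j$ are generators of that cone. For $0\le t\le c_j$, each number $\varphi_k(v_i-te_j)$ lies between $0$ and $\varphi_k(v_i)$. Therefore $u_n+v_i-te_j\in K$. The optimality of $v_i$ gives
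$$\mu(e_j)\le g(e_j)-a(u_n+v_i,e_j)<1 .$$
By (2.5), $\mu(e_j)\le-1$. It follows that $\|v_i\|\le\sum_jc_j\le-\mu(v_i)$, and hence
$$\|u_{n+1}\|+\mu(u_{n+1})\le\|u_n\|+\mu(u_n).$$

4. If $\|u_0\|\le r/(1+\|\mu\|)$, induction and $\mu(u_n)\ge0$ give $\|u_n\|\le r\le\varepsilon\|u\|$ for all $n$. Multiplying the loads by $R(1+\|\mu\|)/r$ completes the proof. □

Both proofs estimate each correction separately. They therefore apply to the multiplicative method as well, with any ordering of the subspaces.

## 3. AN APPLICATION TO NONNEGATIVE FINITE ELEMENT FUNCTIONS

Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a bounded Lipschitz polyhedron with a conforming mesh of closed simplices. Let $\Gamma_1$ be a nonempty union of closed boundary faces of dimension $d-1$. Fix $p\ge2$, and let $V_h$ be the space of continuous piecewise polynomials of degree at most $p$ that vanish on $\Gamma_1$. We take
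$$a(v,w)=\int_\Omega\nabla v\cdot\nabla w\,dx,\qquad K_h=\{v\in V_h:\ v\ge0\text{ in }\Omega\}.$$
Every functional on $V_h$ is represented by a function in $L^2(\Omega)$, so the open sets of Section 2 give nonempty open sets of $L^2$ loads.

Let $\lambda_z$ be the piecewise linear hat function of the vertex $z$. Consider the products $\lambda^\alpha=\prod_z\lambda_z^{\alpha_z}$, where $|\alpha|=p$ and $\alpha$ is supported on the vertices of some element. Up to normalization, they form the Bernstein basis, and those vanishing on $\Gamma_1$ form a basis of $V_h$. On an element with vertices $z_0,\dots,z_d$, each $v\in V_h$ equals $g(\lambda_{z_0},\dots,\lambda_{z_d})$ for a unique homogeneous polynomial, or *form*, $g$ of degree $p$. The function $v$ is nonnegative on the element exactly when $g\ge0$ on $[0,\infty)^{d+1}$.

For positive numbers $t=(t_z)$, define
$$D_t\sum_\alpha c_\alpha\lambda^\alpha=\sum_\alpha t^\alpha c_\alpha\lambda^\alpha .\tag{3.1}$$
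On each element this rescales the variables of $g$, as in the familiar reparametrization of rational Bézier patches. Thus $D_t$ is a linear bijection of $K_h$ onto itself, and it maps extreme vectors to extreme vectors. We shall construct one extreme vector with many nonzero coefficients, and then use $D_t$ to move it out of all the subspaces.

For odd degrees we need the cubic form in $k\ge3$ variables
$$S(x)=\sum_ix_i^3-\sum_{i\ne j}x_i^2x_j+3\sum_{i<j<l}x_ix_jx_l .$$
For $k=3$, its nonnegativity on the orthant is Schur's inequality [6]. The next lemma is known from the theory of even symmetric sextics of Choi, Lam and Reznick [5]. We include a proof.

**Lemma 3.1.** *The form $S$ is nonnegative on $[0,\infty)^k$. Every cubic form $g$ with $0\le g\le S$ there is a multiple of $S$.*

*Proof.* In terms of the elementary symmetric polynomials, $S=s_1^3-4s_1s_2+9s_3$. Let $k\ge4$, let $x,y$ be the two smallest variables, and let $r\ge s_1/2$ be the sum of the others. Replacing $x,y$ by the single variable $x+y$ lowers $S$ by $xy(9r-4s_1)\ge0$. Nonnegativity thus reduces to the case $k=3$.

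A cubic monomial involves at most three variables, so it is enough to prove the second assertion for $k=3$ as well. Let $c_i$ be the coefficient of $x_i^3$ in $g$. Since $S(x,y,0)=(x-y)^2(x+y)$, the restriction of $g$ to the variables $x_i,x_j$ is $(x_i-x_j)^2(c_ix_i+c_jx_j)$. Hence, for some $b$,
$$g=\sum_{i<j}(x_i-x_j)^2(c_ix_i+c_jx_j)-\sum_ic_ix_i^3+b\,x_1x_2x_3 .$$
As $S(1,1,1)=0$, the form $g$ has an interior minimum at $(1,1,1)$. Its partial derivatives there are $b-3c_i$. Thus $c_1=c_2=c_3=b/3$ and $g=c_1S$. □

**Definition 3.1.** A *core* is a nonempty connected union $\Omega_0$ of elements, disjoint from $\Gamma_1$, whose vertices can be given signs $\sigma_z=\pm1$ so that both signs occur on each of its elements. We denote by $W(\Omega_0)$ the span of the $\lambda^\alpha$ that do not vanish identically on $\Omega_0$.

The space $W(\Omega_0)$ contains every function of $V_h$ that vanishes outside $\Omega_0$. Large cores are easy to find.

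* When $d=2$, every connected union of elements disjoint from $\Gamma_1$ is a core. Four-colour the vertices, and give two of the colours each sign.
* The same holds in any dimension for the uniform meshes of Section 4. Use the parity of the sum of the integer coordinates.
* On an arbitrary mesh, every connected union of elements disjoint from $\Gamma_1$ contains a core with the same vertices. Alternate the signs along a spanning tree of its edges, and keep the elements on which both signs occur.

**Lemma 3.2.** *For every core $\Omega_0$, the cone $K_h$ has an extreme vector $\sum c_\alpha\lambda^\alpha$ with $c_\alpha\neq0$ for all $\lambda^\alpha\in W(\Omega_0)$.*

*Proof.* 1. Let $Z$ be the vertex set of $\Omega_0$, and let $\ell=\sum_{z\in Z}\sigma_z\lambda_z$. Define
$$w=\ell^{\,p}\quad(p\text{ even}),\qquad w=\ell^{\,p-3}\,S\big((\tau_z\lambda_z)_{z\in Z}\big)\quad(p\text{ odd}),$$
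where $\tau_z>0$. Then $w\in K_h$ by Lemma 3.1, and $w>0$ on $Z$.

For even $p$, the coefficient of each $\lambda^\alpha\in W(\Omega_0)$ is $\pm p!/\alpha!$. For odd $p$, it is a nonzero polynomial in $\tau$, since both factors contain all monomials of their respective degrees. We choose $\tau$ so that none of these coefficients vanishes.

2. Let $v\in V_h$ satisfy $0\le v\le w$, and let $T$ be an element of $\Omega_0$. The affine function $\ell|_T$ vanishes on a hyperplane that meets the interior of $T$. If polynomials $q,q'$ satisfy $0\le q\le\ell^2q'$ on $T$, then $q$ vanishes to second order on this hyperplane. Consequently $q/\ell^2$ is a polynomial lying between $0$ and $q'$ on $T$.

We apply this repeatedly, and finish with Lemma 3.1 when $p$ is odd. The result is $v=c_Tw$ on $T$. Elements with a common vertex have the same constant, because $w>0$ on $Z$. Thus $v$ is a multiple of $w$ on all of $\Omega_0$.

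3. Write $w$ as a sum of extreme vectors of $K_h$. Each lies between $0$ and $w$, so one of them is a positive multiple of $w$ on $\Omega_0$. This vector has the required coefficients. □

**Theorem 3.1.** *Let $d\ge2$ and $p\ge2$, and let $\Omega_0$ be a core. Let $V_1,\dots,V_J$ be arbitrary subspaces of $V_h$, none of which contains $W(\Omega_0)$. Then* **E** *holds for $K_h$, and Algorithm 2.1 stagnates.*

*Proof.* Let $w=\sum c_\alpha\lambda^\alpha$ be the extreme vector of Lemma 3.2. For each $i$, choose a functional $\psi_i$ that vanishes on $V_i$ but not at some $\lambda^\alpha\in W(\Omega_0)$. Then
$$\psi_i(D_tw)=\sum_\alpha c_\alpha\,\psi_i(\lambda^\alpha)\,t^\alpha$$
is a nonzero polynomial in $t$. The product of these $J$ polynomials is nonzero at some $t$ with positive entries. For this $t$, the extreme vector $D_tw$ lies in no $V_i$, and Theorem 2.1 applies. □

*Remark 3.1.* The subspaces need not be local or small. They may include coarse spaces, multilevel hierarchies, and even hyperplanes. For $f\in\mathcal F$ and $u_0=0$, the initial error $u$ satisfies $f(u)=\|u\|^2>0$. By (2.2), it is not a sum of vectors from the sets $K_h\cap V_i$. It therefore has no admissible decomposition in the sense of [4], whatever the constant.

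## 4. AN APPLICATION TO OTHER ELEMENTWISE CONSTRAINTS

In computations, the exact constraint is usually replaced by finitely many inequalities on each element. We now show that the obstruction persists. The coefficients of $x_0^p,\dots,x_d^p$ in a form will be called its *vertex coefficients*.

**Definition 4.1.** An *element cone* is a closed convex cone $\mathcal C$ of forms of degree $p$ in $x_0,\dots,x_d$ with the following properties: it is invariant under permutations of the variables, it contains all monomials, it contains no line, and its members have nonnegative vertex coefficients. It is *coupling* if one of its extreme vectors has at least two positive vertex coefficients. We denote by $K(\mathcal C)$ the set of $v\in V_h$ whose form on each element lies in $\mathcal C$.

For $m\ge p$, two polyhedral element cones are
$$\mathcal L_m=\{g:\ g(\beta)\ge0\ \text{ for all }\beta\in\mathbf N_0^{d+1},\ |\beta|=m\},$$
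$$\mathcal B_m=\{g:\ (x_0+\dots+x_d)^{m-p}g\ \text{ has nonnegative coefficients}\}.$$
The first imposes nonnegativity on the principal lattice of order $m$. In particular, $K(\mathcal L_p)$ is the nodal constraint set of [4] for standard Lagrange elements. The second imposes nonnegative Bernstein coefficients after elevation to degree $m$. We have $K(\mathcal B_m)\subset K_h\subset K(\mathcal L_m)$.

**Lemma 4.1.** *For $m>p\ge2$, the cones $\mathcal L_m$ and $\mathcal B_m$ are coupling. For $p=2$, so is every element cone other than $\mathcal B_2$ whose members are nonnegative on $[0,\infty)^{d+1}$.*

*Proof.* 1. Identify forms of degree $p$ with polynomials of degree at most $p$ on the hyperplane $x_0+\dots+x_d=m$. Let $q$ be the largest even integer not exceeding $p$, and let $\omega(s)=\prod_{j=1}^q(s-j)$. This polynomial is nonnegative at the integers and positive at $0$ and $m$. With $A=\max_{[0,m]}\omega$, put
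$$g=\omega(x_1)\quad(p\text{ even}),\qquad g=(1-x_2)\big(\omega(x_1)-Ax_2\big)\quad(p\text{ odd}).$$
Then $g\in\mathcal L_m$. Write $g$ as a sum of extreme vectors of $\mathcal L_m$, and let $g'$ be one of them. It vanishes at all lattice zeros of $g$.

Restrict $g'$ to the triangle on which only $x_0,x_1,x_2$ may be nonzero. For odd $p$, it vanishes at the $m\ge p+1$ lattice points of the line $x_2=1$, and so it is divisible by $1-x_2$. For either parity, its trace on the edge $x_2=0$ therefore has degree at most $q$. This trace vanishes at $x_1=1,\dots,q$, so it is a multiple of $\omega$. The multiple is positive for at least one $g'$, which proves that $\mathcal L_m$ is coupling.

2. Let $(\Phi g)(\beta)$ be $\beta!/m!$ times the coefficient of $x^\beta$ in $(x_0+\dots+x_d)^{m-p}g$. As in Pólya's argument [6, §2.24], the multinomial theorem gives
$$(\Phi x^\alpha)(\beta)=\frac{(m-p)!}{m!}\prod_j\beta_j(\beta_j-1)\cdots(\beta_j-\alpha_j+1).$$
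Thus $\Phi$ maps the forms of degree $p$ injectively, hence bijectively, to the polynomials of degree at most $p$ on the hyperplane. It takes $\mathcal B_m$ onto $\mathcal L_m$, and it takes vertex coefficients to vertex values. So $\mathcal B_m$ is coupling too.

3. For $p=2$, an element cone other than $\mathcal B_2$ has an extreme vector in which some $x_jx_k$, $j\ne k$, has a negative coefficient. If this form is nonnegative on the orthant, the coefficients of $x_j^2$ and $x_k^2$ must both be positive. □

Now let $\Omega=(0,1)^d$, and let $1/h\ge18$ be an integer. The *uniform mesh* divides each grid cube of side $h$ into the $d!$ simplices around its main diagonal. In the next two proofs, vertices are given in units of $h$, and $\mathbf 1=(1,\dots,1)$. The vertices of an element then form a path of $d$ positive coordinate steps from some $z$ to $z+\mathbf 1$.

**Lemma 4.2.** *Let $\mathcal C$ be coupling, and let $l\ge1$. Suppose that the vertices $z_j=b+j\mathbf 1$, $0\le j\le l$, have all their coordinates in $[2,1/h-2]$. Then $K(\mathcal C)$ has an extreme vector $w_{b,l}$ that is positive at $z_0,\dots,z_l$ and vanishes at every vertex $y$ such that*
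$$y_d\ge b_d+l+2\qquad\text{or}\qquad|(y_k-y_d)-(b_k-b_d)|\ge3\ \text{ for some }k.\tag{4.1}$$

*Proof.* 1. Let $T_1$ be an element containing $z_0$ and $z_1$. For $1\le j<l$, let $T_{j+1}$ be the reflection of $T_j$ through the point $z_j$. The set $Z$ of vertices of $T_1,\dots,T_l$ is an increasing lattice path. For $0<j<l$, its two steps adjacent to $z_j$ have the same direction. Points of $Z$ on opposite sides of $z_j$ thus differ by at least $2$ in some coordinate, and they cannot belong to one element. Consequently, for every element $T$, the set $T\cap Z$ lies in a single $T_j$.

2. Let $g$ be an extreme vector of $\mathcal C$ with two positive vertex coefficients. Place a copy of $g$ on each $T_j$, with these coefficients at $z_{j-1}$ and $z_j$. Scale the copies so that they agree at the common vertices. This defines $c_\alpha$ for all $\alpha$ supported in $Z$. For every other $\alpha$ supported in an element that meets $Z$, put $c_\alpha=A$, where $A>0$ exceeds all coefficients of the copies. Put the remaining coefficients equal to zero.

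The function $w=\sum c_\alpha\lambda^\alpha$ vanishes on $\partial\Omega$, since only interior vertices occur. On an element that meets $Z$, step 1 shows that its form is a permuted and scaled copy of $g$ plus a form with nonnegative coefficients. On any other element, all its coefficients are nonnegative. Hence $w\in K(\mathcal C)$. A vertex satisfying (4.1) shares no element with a point of $Z$, so $w$ vanishes there.

3. Write $w$ as a sum of extreme vectors of $K(\mathcal C)$. Since $g$ is extreme, each summand is a multiple of $w$ on each $T_j$. Since $w(z_j)>0$, the multiple does not depend on $j$. Let $w_{b,l}$ be a summand for which it is positive. All summands are nonnegative at the vertices, so $w_{b,l}$ vanishes at every vertex where $w$ does. □

**Theorem 4.1.** *Let $d\ge2$ and $p\ge2$, and let $\mathcal C$ be a coupling element cone. On the uniform mesh with $h\le1/18$, consider either of the following families of subspaces.*

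(a) *Each $V_i$ consists of functions supported in a set that omits one of the points $2h\mathbf 1$ and $(1-2h)\mathbf 1$.*

(b) *Each of $V_1,\dots,V_J$ consists of functions supported in a set of diameter at most $1/3$, and an arbitrary coarse space $V_0\subset V_h$ with $\dim V_0<(18h)^{-d}$ is added.*

*Then Algorithm 2.1 stagnates on $K(\mathcal C)$. For every $m>p$, it stagnates strongly on $K(\mathcal L_m)$ and on $K(\mathcal B_m)$.*

*Proof.* By Lemma 4.1 and Theorems 2.1 and 2.2, it suffices to verify **E**. In case (a), take $w_{b,l}$ with $b=2\cdot\mathbf 1$ and $l=1/h-4$.

In case (b), let $b_d=2$, and let $b_k\in\{2,5,8,\dots\}$ with $b_k\le1/(3h)$ for $k<d$. Let $l$ be even with $1/(3h)<l\le2/(3h)-2$. Each of these $d$ parameters has at least $1/(18h)$ possible values.

By (4.1), $w_{b,l}$ vanishes at $b'+l'\mathbf 1$ if $b'\ne b$ or $l'>l$. It is positive at $b+l\mathbf 1$. The vectors $w_{b,l}$ are therefore linearly independent, and one of them lies outside $V_0$. It is nonzero at two points more than $1/3$ apart, so it lies in no other $V_i$ either. □

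For fine lattices, the conclusion extends to the meshes and subspaces of Section 3.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, Algorithm 2.1 stagnates strongly on $K(\mathcal L_m)$ for all sufficiently large $m$.*

*Proof.* Let $w$ be an extreme vector of $K_h$ lying in no $V_i$. If **E** fails for $K(\mathcal L_m)$, then $w=\sum_iw_{m,i}$ with $w_{m,i}\in V_i\cap K(\mathcal L_m)$. Suppose this happens for infinitely many $m$.

Any limit of members of $K(\mathcal L_m)$ as $m\to\infty$ lies in $K_h$. The $w_{m,i}$ are bounded, since otherwise normalization would give nonnegative functions, not all zero, with sum zero. Passing to a subsequence, we obtain $w=\sum_iw_i$ with $w_i\in V_i\cap K_h$. This contradicts the choice of $w$. Hence **E** holds for large $m$, and Theorem 2.2 applies. □

## 5. CONVERGENCE ESTIMATES IN THE DOMAIN DECOMPOSITION METHOD

We return to a general mesh. Let each $\bar\Omega_i$ be a union of elements, and let $V_i$ consist of the functions in $V_h$ that vanish outside $\bar\Omega_i$. Assume that every element lies in at most $N$ of these sets, and that $0<\rho\le1/N$. The overlap is described by continuous piecewise linear functions $\theta_i$ such that
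$$0\le\theta_i\le1,\qquad\sum_i\theta_i=1,\qquad\theta_i=0\text{ outside }\bar\Omega_i,\qquad|\nabla\theta_i|\le1/\delta.\tag{5.1}$$
These assumptions hold throughout the section. The letter $C$ denotes constants depending only on $\Omega$, $\Gamma_1$, $p$ and the shape regularity of the mesh. We write $F'(v)y=a(v,y)-f(y)$.

**Lemma 5.1.** *Let $K=K_h$ or $K=K(\mathcal C)$. The iterates remain in $K$. If $y_i\in V_i$ and $u_n+y_i\in K$ for all $i$, then*
$$F(u_{n+1})-F(u_n)\le\rho\Big(F'(u_n)\sum_iy_i+\frac12\sum_i\|y_i\|^2\Big).\tag{5.2}$$

*Proof.* On each element, $u_{n+1}$ is a convex combination of $u_n$ and at most $N$ of the functions $u_n+v_i$. Hence $u_{n+1}\in K$. The inequality $\|\sum v_i\|^2\le N\sum\|v_i\|^2$ gives (5.2) for $y_i=v_i$, and this choice minimizes the right-hand side. □

Let $I_h$ be the Lagrange interpolation of degree $p$. Define $\Pi_i:V_h\to V_i$ by
$$\Pi_i\lambda^\alpha=\Big(\frac1p\sum_z\alpha_z\theta_i(z)\Big)\lambda^\alpha .$$
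These operators act element by element, and $\sum_i\Pi_i=I$. On an element $T$, put
$$[v]_T^2=\|\nabla v\|_{L^2(T)}^2+\delta^{-2}\|v\|^2_{L^2(T)}.$$
Friedrichs' inequality gives $\sum_T[v]_T^2\le C(1+\delta^{-2})\|v\|^2$.

**Lemma 5.2.** *For $v\in V_h$, we have $[\theta_iv]_T+[I_h(\theta_iv)]_T+[\Pi_iv]_T\le C[v]_T$.*

*Proof.* For $\theta_iv$ this is the product rule. On the reference element, the maps $v\mapsto I_h(\theta_iv)-\theta_iv$ and $v\mapsto\Pi_iv-\theta_iv$ are uniformly bounded on polynomials of degree $p$, since $0\le\theta_i\le1$. Both annihilate constants. For the second map, this follows from the identity $\sum_\alpha\frac{p!}{\alpha!}\frac{\alpha_z}{p}\lambda^\alpha=\lambda_z$. By scaling, both maps are bounded in the $L^2(T)$ norm and in the $H^1(T)$ seminorm. □

We first record that the condition $m>p$ in Theorem 4.1 is sharp. The argument is the standard one; compare [3], [12].

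**Theorem 5.1.** *Let $K=K(\mathcal L_p)$ or $K=K(\mathcal B_p)$. With $C_0=CN(1+\delta^{-2})\ge1$, every load and every $u_0\in K$ satisfy*
$$F(u_n)-F(u)\le(1-\rho/C_0)^n\big(F(u_0)-F(u)\big).$$

*Proof.* Let $e=u-u_n$. Put $w_i=I_h(\theta_ie)$ in the first case and $w_i=\Pi_ie$ in the second. Each constrained coefficient of $u_n+w_i$ lies between those of $u_n$ and $u$, so $u_n+w_i\in K$. Moreover, $\sum w_i=e$, and $\sum\|w_i\|^2\le C_0\|e\|^2$ by Lemma 5.2. Now use (5.2) with $y_i=w_i/C_0$, together with the identity $F'(u_n)e=F(u)-F(u_n)-\frac12\|e\|^2$. □

In particular, take $p=2$ and overlapping subdomains as in Theorem 4.1(a). Among all element cones of nonnegative forms, $\mathcal B_2$ is the only one for which the method converges for every load and every initial guess.

For the exact constraint, the rescaling (3.1) also limits the size of the failure.

**Theorem 5.2.** *Let $K=K_h$, and let $\bar u$ minimize $F$ over the functions in $K_h$ of degree at most $p-1$. With $M=\|u_0\|+2\|f\|$, every load and every $u_0\in K_h$ satisfy*
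$$F(u_n)\le F(\bar u)+\frac{CN(1+\delta^{-2})M^2}{\rho\,n},\qquad n\ge1.\tag{5.3}$$
*If some core lies in no $\bar\Omega_i$, then for $u_0=0$ and a nonempty open set of loads,*
$$F(u_n)=F(\bar u)>F(u)\qquad\text{for all }n.$$

*Proof.* 1. Taking $y_i=0$ in (5.2) shows that $F(u_n)$ is nonincreasing. If $\phi\in V_h$ is the Riesz representative of $f$, it follows that $\|u_n-\phi\|\le\|u_0-\phi\|$. Thus $\|u_n\|$ and $\|F'(u_n)\|$ are at most $M$. Also $\|\bar u\|\le\|f\|$, and $\epsilon_n=F(u_n)-F(\bar u)\le M^2/2$.

2. For $0\le s\le1$, let
$$y_i=(e^{-s\Pi_i}-I)u_n+s\,\theta_i\bar u .$$
Since $\theta_i\bar u$ has degree at most $p$, we have $y_i\in V_i$. The operator $e^{-s\Pi_i}$ is $D_t$ with $t_z=e^{-s\theta_i(z)/p}$. Hence $u_n+y_i=D_tu_n+s\theta_i\bar u\in K_h$.

Expand the exponential on each element and apply Lemma 5.2. At most $N$ indices contribute on any element, and $\sum\Pi_i=I$. We obtain
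$$\sum_iy_i=s(\bar u-u_n)+r,\qquad M\|r\|+\frac12\sum_i\|y_i\|^2\le As^2,$$
where $A=CN(1+\delta^{-2})M^2\ge M^2$.

3. By convexity, $F'(u_n)(\bar u-u_n)\le-\epsilon_n$. Thus (5.2) yields
$$\epsilon_{n+1}\le(1-\rho s)\epsilon_n+\rho As^2.$$
If $\epsilon_n>0$, the choice $s=\epsilon_n/(2A)$ gives $\epsilon_{n+1}\le\epsilon_n-\rho\epsilon_n^2/(4A)$. As long as the nonincreasing sequence $\epsilon_n$ stays positive, $1/\epsilon_n$ therefore grows by at least $\rho/(4A)$ per step. This proves (5.3).

4. If a core $\Omega_0$ lies in no $\bar\Omega_i$, then no $V_i$ contains $W(\Omega_0)$, and Theorem 3.1 applies. For $f\in\mathcal F$ and $u_0=0$, we have $u_n=0$ and $u\ne0$. Since $\theta_i\bar u\in K_h\cap V_i$, (2.2) gives $\|\bar u\|^2=f(\bar u)=\sum_if(\theta_i\bar u)\le0$. Hence $\bar u=0$. □

*Remark 5.1.* For $K_h$, we have proved nonconvergence from $u_0=0$. For other initial guesses, we have proved only the absence of a uniform rate (Remark 2.1). We do not know whether a strictly positive initial guess always leads to convergence, or whether the rate $1/n$ in (5.3) is optimal.

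We end with an explicit example, in which a constant force drives the method to a wrong nonzero limit.

**Example 5.1.** Let $\Omega=(0,1)$, $\Gamma_1=\{1\}$ and $p=2$, with a uniform mesh and the exact constraint. Choose mesh points $0<z\le z'<z''<1$, and let $\Omega_1=(0,z'')$ and $\Omega_2=(z',1)$. For $\eta>0$, put
$$f(v)=(z+\eta)v(0)-\int_0^1v\,dx,\qquad \psi(x)=\begin{cases}\frac12(z+\eta-x)^2-\frac12\eta^2,&x\le z,\\0,&x\ge z.\end{cases}$$
Integration by parts gives $F'(\psi)v=\int_z^1v\,dx-\eta v(z)$, and so $F'(\psi)\psi=0$.

For an integer $L\ge1$, let $\eta_L$ be the least value of $\int_z^1v\,dx$ over all $v\in K_h$ with $v(z)=1$ and $v=0$ on $[z+Lh,1]$. By (2.1), $\psi$ minimizes $F$ among the functions of $K_h$ that vanish on $[z+Lh,1]$ if and only if $\eta\le\eta_L$.

On one element, the least integral of a nonnegative quadratic with end values $s^2,t^2$, where $s,t\ge0$, is $h(s^2-st+t^2)/3$. Hence $\eta_L=h\kappa_L/3$, where
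$$\kappa_1=1,\qquad\kappa_{L+1}=\min_{t\ge0}\big(1-t+(1+\kappa_L)t^2\big)=1-\frac1{4(1+\kappa_L)} .$$
This sequence is strictly decreasing.

Take $L=(z''-z)/h$ and $\eta_{L+1}<\eta\le\eta_L$. Then $\psi\ne u$. Suppose that $u_n$ is a nonnegative multiple of $\psi$. The first local problem gives $u_n+v_1=\psi$. The second gives $v_2=0$, because $F(u_n+v)-F(u_n)=\frac12\|v\|^2+\int v\,dx$ for $v\in V_2$, and every feasible $v$ is nonnegative. Starting from $u_0=0$, we obtain
$$u_n=\big(1-(1-\rho)^n\big)\psi\ \longrightarrow\ \psi\ne u .$$

This occurs for every width of the overlap, although the range of $\eta$ shrinks geometrically as $L$ grows. For $L=1$ and $\eta=h/3$, let $v$ be the minimizer defining $\eta_2=7h/24$, taken constant on $[0,z]$. Then $a(u-\psi,v)\ge-F'(\psi)v=h/24$ and $\|v\|\le Ch^{-1/2}$. Hence $\|u-\psi\|\ge ch^{3/2}$ with an absolute constant $c>0$. This is the order of the interpolation error of the continuous solution $\frac12(z+\eta-x)_+^2$.
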